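# A Short Proof of the Tracking Error Bound for Regression-Based Prediction-Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an objective function drifts over time and is observed only through samples, an algorithm must follow its minimizer while averaging out the noise. Kamijima, Marumo, and Takeda proposed the Stochastic SHARP algorithm for this task. They bounded its tracking error by a term of order $h^{q/(2q+1)}$ plus terms for sampling bias and inexact correction, where $h$ is the sampling period and $q$ is the smoothness of the solution trajectory. Most of their proof is spent on the regression coefficients, using the inverse Hilbert matrix and a factorization of a shift-operator polynomial. We give a short, self-contained proof under the same assumptions. Its key step is that the squared norm of the coefficient vector equals an alternating binomial sum of its own entries, taken with any stride. Summing over the strides gives the required norm bound, with an explicit constant and without any matrix estimate or limit.

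## 1 Introduction

Decisions in control, signal processing, and learning are often based on data whose distribution keeps changing. A common model for this situation is

$$
\min_{x\in\mathbb R^d} f(x;t):=\mathbb E_{y\sim\mathcal P(t)}[\ell(x;y)]+\psi(x), \tag{1.1}
$$

where the distribution $\mathcal P(t)$ is sampled once every $h$ units of time. Stochastic SHARP [Kamijima et al., 2025b] predicts the next minimizer by fitting a polynomial to the last $n$ iterates, and then corrects the prediction with the new sample. The prediction is a linear combination of those iterates with a fixed coefficient vector $\alpha\in\mathbb R^n$.

The main result of that paper, its Theorem 5.5, gives the rate $h^{q/(2q+1)}$. It is derived from a bound for general coefficients, its Theorem 4.4, and two estimates for polynomial regression. The first estimate is $\|\alpha\|=O(n^{-1/2})$, which says that the prediction averages out noise. The second says that a smooth trajectory is predicted with error $O((nh)^q)$.

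The second estimate follows from the first by a standard Taylor argument, so the difficulty lies in the first. Both the original proof and the textbook theory of local polynomial regression obtain it by studying a Gram matrix as $n\to\infty$. We replace that study with the identity

$$
\|\alpha\|^2=\sum_{j=1}^p(-1)^{j-1}\binom pj\alpha_{js},\qquad s=1,\dots,\lfloor n/p\rfloor, \tag{1.2}
$$

where $p-1$ is the degree of the fitted polynomial. The left-hand side is quadratic in $\alpha$ and the right-hand side is linear. Summing over $s$ and applying the Cauchy–Schwarz inequality therefore bounds $\|\alpha\|$.

This paper makes the following contributions:

- We prove both theorems of Kamijima et al. [2025b] without using any of their lemmas (Theorems 4.2 and 5.5). The most advanced tool is Taylor's theorem. Table 1 compares the proofs.
- We obtain explicit constants, valid for every window length $n\ge p$ and every $h>0$.

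**Table 1.** Tools used for the two regression estimates.

| Proof | Bound on $\lVert\alpha\rVert$ | Error on a smooth trajectory |
|---|---|---|
| Kamijima et al. [2025b] | Power-sum asymptotics, inverse Hilbert matrix, cofactor expansion | Shift-operator factorization, power series, finite-difference bound |
| Textbook route [Tsybakov, 2009] | Riemann-sum limit of the Gram matrix, definiteness of the limit, eigenvalue bound for large $n$ | Taylor's theorem |
| **This paper** | Identity (1.2), Cauchy–Schwarz | Taylor's theorem |

### 1.1 Related Work

**Time-Varying Optimization.** The prediction-correction framework used here goes back to Simonetto et al. [2016]. The deterministic SHARP algorithm [Kamijima et al., 2025a] predicts with the binomial coefficients that appear in (1.2). With noise, the proximal stochastic gradient method attains error $O(h^{1/3})$ [Cutler et al., 2021]. The closest work to ours is Kamijima et al. [2025b], to whom the algorithm, the assumptions, and the theorems are due. Section 4 is a condensed form of their error decomposition. We solve the resulting recursion by the usual induction for delayed contractions (see, e.g., Feyzmahdavian et al. [2014]).

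**Local Polynomial Regression.** The variance of a least-squares polynomial fit is a classical subject [Joksch, 1965]. Polynomial reproduction and the Taylor argument in Lemma 5.4 are taken from the standard theory [Tsybakov, 2009, Section 1.6]. That theory bounds the weights through the smallest eigenvalue of the Gram matrix. Demanet and Townsend [2019] give non-asymptotic singular value estimates for equispaced nodes. Our proof needs no spectral information.

**Higher-Order Kernels.** Averaging a finite difference over its step size is an old device in approximation theory, where it yields generalized Steklov means. In statistics it is used to construct kernels with vanishing moments [Kerkyacharian et al., 2001; Goldenshluger and Lepski, 2014, Section 3.2]. Lemma 5.3 combines a discrete form of this device with the familiar fact that the squared norm of a reproducing kernel is its diagonal value. Our contribution is this combination as a bound on the least-squares coefficients, which we have not seen elsewhere.

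### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$-norm. The set of real polynomials of degree less than $p$ is $\Pi_p$. We use the convention $0^0=1$.

## 2 Problem Setting and Assumptions

Fix $h>0$ and put $t_k:=kh$. For $k=0,1,\dots$, samples $y_k\sim\mathcal P(t_k)$ are drawn independently. The true and empirical minimizers for (1.1) are

$$
x^*(t):=\operatorname*{argmin}_{x}f(x;t),\qquad x_k^*:=x^*(t_k),\qquad \hat x_k^*:=\operatorname*{argmin}_{x}\{\ell(x;y_k)+\psi(x)\}.
$$

The loss $\ell(x;y_k)$ may be replaced by a mini-batch average. We keep the standing assumption of Kamijima et al. [2025b].

**Assumption 2.1.**

- (a) The expectations of $\ell(x;y)$ and $\|\nabla_x\ell(x;y)\|$ under $\mathcal P(t)$ exist for all $x$ and $t$.
- (b) The variance of $\nabla_x\ell(x_k^*;y_k)$ is bounded uniformly in $k$.
- (c) The function $\ell(\cdot;y)$ is strongly convex and smooth, with constants independent of $y$.
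- (d) The function $\psi$ is proper, closed, and convex.

We use this assumption only to ensure that the minimizers are well defined. The points $x_k^*$ are deterministic, and the random vectors $\hat x_0^*,\hat x_1^*,\dots$ are independent.

## 3 Stochastic SHARP

This section recalls the algorithm. Choose a basis $\phi\colon\mathbb R\to\mathbb R^p$ and a window length $n\ge p$ such that $\Phi:=(\phi(-1)\ \cdots\ \phi(-n))$ has rank $p$. Fitting the last $n$ iterates by least squares and evaluating the fit at $0$ amounts to combining them with the coefficients

$$
\alpha:=\Phi^\top(\Phi\Phi^\top)^{-1}\phi(0). \tag{3.1}
$$

**Algorithm 1** (Stochastic SHARP [Kamijima et al., 2025b]). Set $x_{-n+1}=\dots=x_{-1}=x_0$. For $k=1,2,\dots$:

1. *Prediction.* Compute $\hat x_k=\sum_{i=1}^n\alpha_ix_{k-i}$.
2. *Correction.* Starting from $\hat x_k$, compute an approximation $x_k$ of $\hat x_k^*$, for instance by proximal gradient steps.

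The initial vectors $x_0$ and $\hat x_0$ may be deterministic, or random with finite mean. The latter does not affect the algorithm and only lets us index from $k=0$.

## 4 Tracking Error Analysis

This section bounds the tracking error $e_k:=\mathbb E\|\hat x_k-x_k^*\|$ for an arbitrary coefficient vector $\alpha$.

**Assumption 4.1.** The constants $\gamma,\Delta_1,\Delta_2,\Delta_3\ge0$ satisfy $\rho:=\gamma\|\alpha\|_1<1$ and the following conditions.

- (a) $\|x_k-\hat x_k^*\|\le\gamma\|\hat x_k-\hat x_k^*\|$ for $k\ge0$.
- (b) $\|\mathbb E\hat x_k^*-x_k^*\|\le\Delta_1$ and $\mathbb E\|\hat x_k^*-x_k^*\|^2\le\Delta_2^2$ for $k\ge0$.
- (c) $\|\sum_{i=1}^n\alpha_ix_{k-i}^*-x_k^*\|\le\Delta_3$ for $k\ge n$.

These are the original conditions, except that we require (c) only when it involves no negative times.

**Theorem 4.2.** *Under Assumptions 2.1 and 4.1, let*

$$
B:=\frac{\|\alpha\|_1\Delta_1+(\gamma\|\alpha\|_1+\|\alpha\|)\Delta_2+\Delta_3}{1-\gamma\|\alpha\|_1},\qquad C:=\max_{0\le k<n}e_k .
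$$

*Then $C$ is finite and*

$$
e_k\le B+C\rho^{\lfloor k/n\rfloor}\qquad\text{for all }k\ge0. \tag{4.1}
$$

*In particular, $\limsup_{k\to\infty}e_k\le B$.*

*Proof.* For $k\ge0$, write $x_k=x_k^*+z_k+r_k$, where

$$
z_k:=\hat x_k^*-\mathbb E\hat x_k^*,\qquad r_k:=(x_k-\hat x_k^*)+(\mathbb E\hat x_k^*-x_k^*).
$$

The $z_k$ are independent and centered. Assumptions 4.1(a) and (b) give

$$
\mathbb E\|z_k\|^2\le\Delta_2^2,\qquad
\mathbb E\|r_k\|\le\gamma\,\mathbb E\|\hat x_k-\hat x_k^*\|+\Delta_1\le\gamma(e_k+\Delta_2)+\Delta_1 .
$$

Thus $x_k$ is integrable whenever $\hat x_k$ is, and every $e_k$ is finite by induction. For $k\ge n$,

$$
\hat x_k-x_k^*=\sum_{i=1}^n\alpha_ir_{k-i}+\sum_{i=1}^n\alpha_iz_{k-i}+\Bigl(\sum_{i=1}^n\alpha_ix_{k-i}^*-x_k^*\Bigr).
$$

By independence, the middle sum has second moment at most $\|\alpha\|^2\Delta_2^2$, so its expected norm is at most $\|\alpha\|\Delta_2$. Hence

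$$
\begin{aligned}
e_k&\le\|\alpha\|_1\Bigl(\gamma\max_{1\le i\le n}e_{k-i}+\gamma\Delta_2+\Delta_1\Bigr)+\|\alpha\|\Delta_2+\Delta_3\\
&=\rho\max_{1\le i\le n}e_{k-i}+(1-\rho)B .
\end{aligned}
$$

Inequality (4.1) holds for $k<n$ by the definition of $C$. If $k\ge n$ and it holds for all smaller indices, then the maximum above is at most $B+C\rho^{\lfloor k/n\rfloor-1}$, which gives (4.1) for $k$. ∎

For $\rho>0$ we have $C\rho^{\lfloor k/n\rfloor}\le(C/\rho)\rho^{k/n}$, so (4.1) gives Theorem 4.4 of Kamijima et al. [2025b] as stated. For $\rho=0$ it gives $e_k\le B$ for all $k\ge n$. In that case the earlier rounds have to be excluded from the original statement as well (Example A.1).

## 5 Tracking Error for Polynomial Regression

We now take $\phi(t)=(1,-t,\dots,(-t)^{p-1})^\top$, so that the $i$-th column of $\Phi$ is $(1,i,\dots,i^{p-1})^\top$. This matrix has rank $p$ because a nonzero element of $\Pi_p$ cannot have $n\ge p$ roots.

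We need two consequences of (3.1). First, $\alpha$ is a linear combination of the rows of $\Phi$, so there is $A\in\Pi_p$ with

$$
\alpha_i=A(i),\qquad i=1,\dots,n. \tag{5.1}
$$

Second, $\Phi\alpha=\phi(0)=(1,0,\dots,0)^\top$, which means that

$$
\sum_{i=1}^n\alpha_iP(i)=P(0)\qquad\text{for all }P\in\Pi_p. \tag{5.2}
$$

There is another way to extrapolate a polynomial to $0$. For any stride $s$, the map $P(u)\mapsto P(u)-P(u+s)$ lowers the degree and sends constants to zero, so its $p$-th power vanishes on $\Pi_p$. Expanding this power and setting $u=0$ gives

$$
P(0)=\sum_{j=1}^p(-1)^{j-1}\binom pjP(js)\qquad\text{for all }P\in\Pi_p. \tag{5.3}
$$

**Example 5.1.** For $p=2$, the coefficients are $\alpha_i=\frac{4n+2-6i}{n(n-1)}$. For every $s\le n/2$, we have $2\alpha_s-\alpha_{2s}=\frac{4n+2}{n(n-1)}=\|\alpha\|^2$, which is (1.2).

**Example 5.2.** For $n=p$, the matrix $\Phi$ is invertible, so (5.2) determines $\alpha$. Comparing with (5.3) for $s=1$ gives the SHARP coefficients $\alpha_j=(-1)^{j-1}\binom pj$, for which $\|\alpha\|_1=2^p-1$.

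The key step is to apply both extrapolation formulas to $A$ itself.

**Lemma 5.3.** *Let $K_p:=(2^p-1)\sqrt{2p}$. For all $n\ge p$,*

$$
\|\alpha\|\le\frac{K_p}{\sqrt n}\qquad\text{and}\qquad\|\alpha\|_1\le K_p .
$$

*Proof.* Let $m:=\lfloor n/p\rfloor\ge n/(2p)$. For $s=1,\dots,m$, the indices $s,2s,\dots,ps$ are at most $n$, so (5.1)–(5.3) give

$$
\|\alpha\|^2=\sum_{i=1}^n\alpha_iA(i)=A(0)=\sum_{j=1}^p(-1)^{j-1}\binom pj\alpha_{js}.
$$

Sum over $s$. For fixed $j$, the indices $j,2j,\dots,mj$ are distinct, so the Cauchy–Schwarz inequality yields

$$
m\|\alpha\|^2\le\sum_{j=1}^p\binom pj\sum_{s=1}^m|\alpha_{js}|\le(2^p-1)\sqrt m\,\|\alpha\| .
$$

Thus $\|\alpha\|\le(2^p-1)/\sqrt m\le K_p/\sqrt n$, and $\|\alpha\|_1\le\sqrt n\,\|\alpha\|\le K_p$. ∎

Formula (5.2) also controls the error in predicting a smooth trajectory.

**Lemma 5.4.** *Let $q\in\{1,\dots,p\}$, and let $x^*$ be $q$-times differentiable with $M:=\sup_{t\ge0}\|(x^*)^{(q)}(t)\|<\infty$. Then Assumption 4.1(c) holds with $\Delta_3=\|\alpha\|_1M(nh)^q/q!$.*

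*Proof.* Fix $k\ge n$ and a unit vector $v$, and put $g(u):=\langle v,x^*(t_k-uh)\rangle$ for $u\in[0,n]$. Let $P\in\Pi_q\subseteq\Pi_p$ be the Taylor polynomial of $g$ at $0$ of order $q-1$. Since $|g^{(q)}|\le Mh^q$, Lagrange's form of the remainder gives $|g-P|\le M(nh)^q/q!$ on $[0,n]$. By $g(0)=P(0)$ and (5.2),

$$
\Bigl\langle v,\sum_{i=1}^n\alpha_ix_{k-i}^*-x_k^*\Bigr\rangle=\sum_{i=1}^n\alpha_i\bigl(g(i)-P(i)\bigr)\le\|\alpha\|_1\frac{M(nh)^q}{q!}.
$$

Taking the supremum over $v$ proves the claim. ∎

The main theorem now follows by substitution.

**Theorem 5.5.** *Let $1\le q\le p\le n$ be integers, and let $\alpha$ be given by (3.1) with the polynomial basis. Let $x^*$ be $q$-times differentiable with $M:=\sup_{t\ge0}\|(x^*)^{(q)}(t)\|<\infty$. Under Assumptions 2.1, 4.1(a), and 4.1(b), with $\rho=\gamma\|\alpha\|_1<1$,*

$$
\limsup_{k\to\infty}e_k\le\frac{K_p}{1-\rho}\Bigl(\Delta_1+\gamma\Delta_2+\frac{\Delta_2}{\sqrt n}+\frac{M(nh)^q}{q!}\Bigr). \tag{5.4}
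$$

*In particular, the choice $n=\Theta(h^{-2q/(2q+1)})$ gives*

$$
\limsup_{k\to\infty}e_k=O\bigl(\Delta_1+\gamma\Delta_2+(\Delta_2+1)h^{q/(2q+1)}\bigr). \tag{5.5}
$$

*Proof.* Inserting Lemmas 5.3 and 5.4 into the constant $B$ of Theorem 4.2 gives (5.4). For the stated choice of $n$, both $n^{-1/2}$ and $(nh)^q$ are $\Theta(h^{q/(2q+1)})$. ∎

Bound (5.5) is Theorem 5.5 of Kamijima et al. [2025b]. As in their proof, the implied constant depends on $p$, $q$, $M$, the constants in the choice of $n$, and $(1-\rho)^{-1}$. The last dependence cannot be removed in general (Example A.2). By Lemma 5.3, the explicit condition $\gamma\le1/(2K_p)$ ensures $(1-\rho)^{-1}\le2$ for every $n$. If $\Delta_1=0$, $\Delta_2=O(1)$, and $\gamma=O(h^{q/(2q+1)})$, then (5.5) becomes $O(h^{q/(2q+1)})$.

By Example 5.2, any constant for which Lemma 5.3 holds for all $n\ge p$ is at least $2^p-1$. Hence $K_p$ is optimal up to the factor $\sqrt{2p}$. It is pessimistic when $n$ is much larger than $p$. In that regime the original expansion also identifies the limit of $n\|\alpha\|^2$, which our argument does not give and neither theorem requires.

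## 6 Conclusion

We reproved the tracking error bounds of Stochastic SHARP by elementary means. The regression coefficients are the values of a polynomial, and they extrapolate that polynomial exactly. Comparing this extrapolation with the binomial one at every stride bounds their norm. Taylor's theorem and one induction then give the rate $h^{q/(2q+1)}$ with explicit constants.

## A Boundary Cases in Sections 4 and 5

The following examples are not used in the proofs. They show how the original statements must be read when $\rho=0$ and when $\rho$ approaches $1$. In both, $d=1$, $\ell(x;y)=\frac12(x-y)^2$, $\psi=0$, and $p=1$. Thus $\hat x_k^*=y_k$, $\alpha_i=1/n$, and $\rho=\gamma$.

**Example A.1** (Exact correction). Let $n\ge2$, and let $\mathcal P(t)$ be uniform on $\{-1,1\}$. Then $x^*\equiv0$, and we can take $\Delta_1=\Delta_3=0$ and $\Delta_2=1$. With $\gamma=0$, Assumption 4.1(a) says that $x_k=y_k$ for all $k\ge0$. The initialization gives $\hat x_1=x_0$, so $e_1=1>n^{-1/2}=B$. Hence a bound of the form $B+C\rho^{k/n}$ fails at $k=1$ for every $C$, whereas (4.1) holds.

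**Example A.2** (Weak correction). Let $\mathcal P(t)$ be the point mass at $t$. Then $x^*(t)=t$, $q=M=1$, and $\Delta_1=\Delta_2=0$. Start from $x_0=\hat x_0=0$ and correct by one gradient step of size $1-\gamma$, so that $x_k-t_k=\gamma(\hat x_k-t_k)$. The lag $w_k:=t_k-\hat x_k$ satisfies

$$
w_k=\frac{(n+1)h}{2}+\frac\gamma n\sum_{i=1}^nw_{k-i},\qquad k\ge n.
$$

With $\bar w:=(n+1)h/(2(1-\gamma))$, this gives $|w_k-\bar w|\le\gamma\max_{1\le i\le n}|w_{k-i}-\bar w|$, so $e_k\to\bar w$. For fixed $n$ and $h$, this limit diverges as $\gamma\to1$, while the expression inside $O(\cdot)$ in (5.5) stays equal to $h^{1/3}$. The implied constant must therefore depend on $(1-\rho)^{-1}$.
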